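# PAC-Bayes-Chernoff bounds for all monotone transformations of the loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayes-Chernoff bound allows the loss to be multiplied by a parameter $\lambda$ chosen after seeing the data. We ask whether an arbitrary nondecreasing transformation of the loss can be chosen in the same way. We show that it can, with no assumption on the distribution, and we determine the price. If $K$ is the complexity term, it suffices to add $\frac12\log n+O(K^{1/3}\log^{2/3}n+\sqrt K)$ to it, and our explicit penalty is optimal up to a factor $1+o(1)$, uniformly over $K\le n$. Without monotonicity, no finite penalty suffices even for a two-parameter family. The proof rests on an exact formula for the moment generating function of the Grenander likelihood ratio. As consequences, we obtain a PAC-Bayes-kl inequality for the whole distribution of a real-valued loss, and empirical Bernstein bounds that hold at once for all bounded monotone surrogates and all spectral risk measures with bounded spectrum.

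## 1 Introduction

A PAC-Bayes bound certifies a randomized predictor using the sample on which it was trained; see Alquier (2024) for an introduction. Let $D=\{x_i\}_{i=1}^n$ be an i.i.d. sample from an unknown distribution $\nu$ on $\mathcal X$. Let $\Theta$ be a model class and $\ell:\Theta\times\mathcal X\to\mathbb R$ a measurable function. We call $\ell$ the loss, although it may be any real score, such as a negative margin.

We write $P_\theta$ for the law of $\ell(\theta,X)$ under $X\sim\nu$, and $\hat P_\theta$ for the empirical law of the values $\ell(\theta,x_i)$. Their means, when they exist, are the risks $L(\theta)$ and $\hat L(\theta)$. For a posterior $\rho\in\mathcal M_1(\Theta)$, the mixtures $P_\rho=\mathbb E_\rho[P_\theta]$ and $\hat P_\rho=\mathbb E_\rho[\hat P_\theta]$ are the test and training loss distributions of the randomized predictor. We abbreviate $\int f\,dP$ to $Pf$.

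For the zero-one loss, the bound of Seeger (2002) and Maurer (2004) compares these two distributions directly. Given a data-independent prior $\pi$, with probability at least $1-\delta$ every $\rho$ satisfies

$$
KL(\hat P_\rho|P_\rho)\le\frac{KL(\rho|\pi)+\log\frac{2\sqrt n}{\delta}}{n}.\tag{1}
$$

For a continuous loss the left-hand side is infinite already when there is a single model. Bounds for real-valued losses therefore tend to control one expectation, selected before the data are drawn.

### PAC-Bayes bounds for transformed losses

Let $\Lambda_\theta(\lambda)=\log\mathbb E_\nu\, e^{\lambda(L(\theta)-\ell(\theta,X))}$ be the cumulant generating function (CGF) of the centered loss. Our starting point is the following result.

**Theorem 1** (Casado et al., 2024, Theorem 7). *Let $\ell\ge0$ and $n\ge2$. With probability at least $1-\delta$, every $\rho$ with $\mathbb E_\rho[L(\theta)]<\infty$ satisfies*

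$$
\mathbb E_\rho[L(\theta)]\le\mathbb E_\rho[\hat L(\theta)]+\inf_{\lambda>0}\left\{\frac{KL(\rho|\pi)+\log\frac n\delta}{\lambda(n-1)}+\frac{\mathbb E_\rho[\Lambda_\theta(\lambda)]}{\lambda}\right\}.
$$

The key to its proof is that $n$ times the Cramér transform, evaluated at the generalization gap, is stochastically smaller than a standard exponential variable.

The infimum in Theorem 1 searches over the transformed losses $\lambda\ell$. Many other choices also transform a score while preserving its order: a margin, a clipping level, a robust influence function, or a surrogate such as the hinge or logistic loss. This suggests our question.

> *Does the bound survive if $\lambda\ell$ is replaced by $\varphi(\ell)$, where $\varphi$ is any nondecreasing function chosen after seeing the data? If so, what is the smallest penalty?*

This family is infinite-dimensional and unbounded, and the distribution is arbitrary, so it is not evident that the penalty is finite. Existing results cover parts of the problem. Adams et al. (2024) extend (1) to losses with $M$ values, with a penalty that grows with $M$. Wu et al. (2024) bound each level set of a discrete loss separately and add the results, which loses the dependence on the variance. Jang et al. (2023) optimize a one-parameter family of logarithmic transformations of a bounded loss.

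### Overview and Contributions

Our main result, Theorem 5, is a PAC-Bayes-Chernoff bound that holds for all posteriors and all nondecreasing transformations, with a different transformation allowed for each model. Its complexity term is at most

$$
\Big(\sqrt K+\sqrt{1+H_n/2}\Big)^2,\qquad K=KL(\rho|\pi)+\log\frac{2H_n+10}{\delta},
$$

where $H_n=\sum_{k\le n}1/k\sim\log n$. Theorem 6 shows that the penalty in Theorem 5 is optimal, including its leading constant. Proposition 7 shows that monotonicity cannot be dropped.

Section 2 introduces the statistic behind these results, and Section 3 states them. Section 4 compares them with earlier bounds and extends (1) to real-valued losses. Section 5 uses data-dependent transformations to turn the oracle bound into empirical ones. The longer proofs are in Appendix A.

## 2 Preliminaries

Let $\Phi$ be the set of nondecreasing functions $\varphi:\mathbb R\to[0,\infty)$. A subscript $\varphi$ indicates that $\ell$ has been replaced by $\varphi\circ\ell$. This defines $L_\varphi(\theta)$ and $\hat L_\varphi(\theta)$, and, when $L_\varphi(\theta)<\infty$, the gap $gen_\varphi(\theta)=L_\varphi(\theta)-\hat L_\varphi(\theta)$ and the CGF $\Lambda_{\theta,\varphi}$.

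**Definition 2** (Monotone Cramér transform). For probability measures $Q,P$ on $\mathbb R$, let

$$
I(Q|P):=\sup_{\varphi\in\Phi}\big\{-Q\varphi-\log Pe^{-\varphi}\big\}.
$$

By truncation, bounded functions give the same supremum. Adding a constant to $\varphi$ has no effect, so every bounded nondecreasing function is admissible. For $\lambda\ge0$,

$$
\lambda\,gen_\varphi(\theta)-\Lambda_{\theta,\varphi}(\lambda)=-\hat P_\theta(\lambda\varphi)-\log P_\theta e^{-\lambda\varphi}\le I(\hat P_\theta|P_\theta).\tag{2}
$$

Thus $I(\hat P_\theta|P_\theta)$ is the supremum over $\varphi$ of the Cramér transform of $\varphi\circ\ell$ at its own generalization gap.

Let $W_n$ denote $nI(\hat P|P)$ for a sample of size $n$ from the uniform law $P$ on $[0,1]$. We write $R\succeq P$ when $R$ is stochastically larger than $P$.

**Lemma 3.** *Fix $\theta\in\Theta$.*

*(i) If $I(\hat P_\theta|P_\theta)<\infty$, there is a probability measure $R_\theta\succeq P_\theta$ with $R_\theta\ll\hat P_\theta+P_\theta$ and $KL(\hat P_\theta|R_\theta)=I(\hat P_\theta|P_\theta)$.*

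*(ii) The variable $nI(\hat P_\theta|P_\theta)$ is stochastically smaller than $W_n$. The two have the same law when $P_\theta$ has no atoms.*

Part (i) is a form of the classical duality between monotone likelihood ratios and stochastic order (Robertson et al., 1988). Its proof identifies $W_n$ as the log-likelihood ratio of Grenander's (1956) decreasing density estimator against the uniform density. Hore et al. (2026) use this maximum likelihood as a benchmark for online calibration.

Building on Groeneboom and Pyke (1983), Groeneboom (2021) showed that $W_n$ is asymptotically normal, with centering $\frac12\log n$ and variance $\frac34\log n$. A PAC-Bayes bound needs tail probabilities $e^{-K}$ with $K$ as large as $n$, which a central limit theorem does not provide. The next lemma is our main technical tool. For $s<1$, put

$$
t=(1-s)^{-1/2},\qquad \psi_n(s):=t^2-1+(t-1)H_n .
$$

**Lemma 4.** *Let $n\ge1$.*

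*(i) If $0\le s<1$, then $\mathbb E e^{sW_n}\le te^{1-t}e^{\psi_n(s)}\le e^{\psi_n(s)}$. If $s<0$, then $\mathbb E e^{sW_n}\le e^{\psi_n(s)+1}$.*

*(ii) If $0\le s<1$ and $8t^3\le n$, then $\mathbb E e^{sW_n}\ge e^{\psi_n(s)-5t^{3/2}}$.*

Finite-sample bounds on likelihood ratios are known for multinomials (Agrawal, 2020) and for one-parameter exponential families (Chardon et al., 2026). Lemma 4 treats an infinite-dimensional model, and its upper and lower bounds nearly agree.

## 3 Monotone PAC-Bayes-Chernoff bound

For $K>0$, define the complexity term $B_n$ and the penalty $\Delta_n$ by

$$
B_n(K):=\inf_{0<s<1}\frac{K+\psi_n(s)}{s}=K+\Delta_n(K),\qquad
\Delta_n(K)=\inf_{t>1}\left\{\frac{K}{t^2-1}+t^2+\frac{H_nt^2}{t+1}\right\}.
$$

**Theorem 5** (Monotone PAC-Bayes-Chernoff bound). *Fix a data-independent prior $\pi$ and $\delta\in(0,1)$, and put $K_\rho:=KL(\rho|\pi)+\log\frac{2H_n+10}{\delta}$. There is an event of probability at least $1-\delta$ on which every $\rho$ with $K_\rho<\infty$ satisfies*

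$$
\mathbb E_\rho\big[I(\hat P_\theta|P_\theta)\big]\le\frac{B_n(K_\rho)}{n}.\tag{3}
$$

*On this event,*

$$
\mathbb E_\rho[L_{\varphi_\theta}(\theta)]\le\mathbb E_\rho[\hat L_{\varphi_\theta}(\theta)]+\inf_{\lambda>0}\left\{\frac{B_n(K_\rho)}{\lambda n}+\frac{\mathbb E_\rho[\Lambda_{\theta,\varphi_\theta}(\lambda)]}{\lambda}\right\}\tag{4}
$$

*for every such $\rho$ and every jointly measurable family $(\varphi_\theta)\subset\Phi$ for which the left-hand side is finite. The family may depend on the data.*

The complexity term has two convenient upper bounds:

$$
B_n(K)\le\Big(\sqrt K+\sqrt{1+H_n/2}\Big)^2,\qquad
\Delta_n(K)\le1+\frac{H_n}2+3\Big(\frac{KH_n^2}{4}\Big)^{1/3}+2\sqrt K.\tag{5}
$$

To check them, put $u=t^2-1$. For the first, use $t^2/(t+1)\le(1+u)/2$ and optimize $u$. For the second, use $t^2/(t+1)\le\frac12+\sqrt u$ and take $u=\min\{\sqrt K,(2K/H_n)^{2/3}\}$.

In the other direction, $t^2/(t+1)\ge\max\{\frac12,t-1\}$. Hence $\Delta_n(K)$ is at least each of $H_n/2$, $3(KH_n^2/4)^{1/3}-H_n$ and $2\sqrt K$. There are therefore three regimes as $n\to\infty$:

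| Complexity | Penalty $\Delta_n(K)$, up to a factor $1+o(1)$ |
|---|---|
| $K\ll\log n$ | $\frac12\log n$ |
| $\log n\ll K\ll\log^4n$ | $3\big(\tfrac14K\log^2n\big)^{1/3}$ |
| $K\gg\log^4n$ | $2\sqrt K$ |

In the first regime the whole cone $\Phi$ costs, to leading order, what (1) charges for one binary loss. In the other two the penalty is of lower order than $K$. For example, if $n=50{,}000$ and $K=1000$, the choice $t=4.75$ gives $B_n(K)\le1114$. A square-root bound then widens by less than $6\%$.

The next result shows that all three regimes are unavoidable.

**Theorem 6** (Optimality of the penalty). *For every $\eta\in(0,1)$ there is $n_0$ such that the following hold for all $n\ge n_0$.*

*(i) For $0<K\le n$,*

$$
\mathbb P\big(W_n>K+(1-\eta)\Delta_n(K)\big)\ge\min\Big\{\tfrac12,\ e^{-K+\eta^3\Delta_n(K)/72}\Big\}.
$$

*(ii) Let $\delta\le1/4$, and let $\pi$ be uniform on $N$ models whose losses are independent and have no atoms. Suppose that $\log N+\log\frac{2H_n+10}\delta\le n$. If $\Delta_n$ is replaced by $(1-\eta)\Delta_n$, then with probability at least $2\delta$ both (3) and (4) fail for some point mass $\rho$.*

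Lemma 4(i) and Markov's inequality give $\mathbb P(W_n>B_n(K))\le e^{-K}$ for all $n$ and $K$. Hence the upper $e^{-K}$ quantile of the Grenander likelihood ratio is $K+(1+o(1))\Delta_n(K)$, uniformly over $1\le K\le n$.

One might expect a finite-dimensional family of transformations to be cheaper than $\Phi$. This is false once monotonicity is lost.

**Proposition 7.** *For every $n\ge2$ and $A>0$ there is a finitely supported law $P$ on $[0,\infty)$ such that, with probability at least $1/e$, some $\varphi(y)=a(y-b)^2$ with $a,b>0$ satisfies $n(-\hat P\varphi-\log Pe^{-\varphi})\ge A$.*

*Proof.* Take an integer $N$ with $M:=\log N\ge A+2$. Put $q=4M$ and

$$
P=\Big(1-\frac1n\Big)\delta_0+\frac1{nN}\sum_{j=1}^N\delta_{q^j}.
$$

With probability $(1-1/n)^{n-1}\ge1/e$, exactly one observation is nonzero. Call it $b$, and let $\varphi(y)=M(y/b-1)^2$, so that $n\hat P\varphi=(n-1)M$.

The function $e^{M-\varphi}$ equals $1$ at zero and $N$ at $b$. It is at most $2$ at every other atom $y$, since there $y/b\ge2$ or $y/b\le1/(4M)$. Thus $Pe^{M-\varphi}\le1+2/n$, and $n(-\hat P\varphi-\log Pe^{-\varphi})\ge M-2$. ∎

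## 4 Relation with previous bounds

In this section and the next, all statements hold on the single event of Theorem 5, for every $\rho$ with $K_\rho<\infty$. We write $B=B_n(K_\rho)$.

The divergence in (1) may be infinite for a real-valued loss. However, a bound of the same form holds after moving the true distribution upward, which is harmless when the aim is to bound risks from above.

**Corollary 8** (PAC-Bayes-kl for real-valued losses). *Suppose $\ell$ takes values in a Borel set $\mathcal Y\subseteq\mathbb R$. There is $R\in\mathcal M_1(\mathcal Y)$ with*

$$
R\succeq P_\rho\qquad\text{and}\qquad KL(\hat P_\rho|R)\le B/n.
$$

*Consequently, every functional $T$ that is nondecreasing for the stochastic order satisfies*

$$
T(P_\rho)\le\sup\big\{T(R):R\in\mathcal M_1(\mathcal Y),\ KL(\hat P_\rho|R)\le B/n\big\}.
$$

*Proof.* Take $R=\mathbb E_\rho[R_\theta]$, with $R_\theta$ from Lemma 3. Mixtures preserve the stochastic order. The divergence bound follows from (3) and the joint convexity of $KL$. ∎

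The last display is an empirical likelihood bound. Such bounds are usually calibrated asymptotically for a given functional (Owen, 2001; Duchi et al., 2021). Here one finite-sample radius covers all monotone functionals and all posteriors.

For $\mathcal Y=\{0,1\}$ we recover the upper half of (1), with numerator $B$. For $|\mathcal Y|=M$, the penalty of Adams et al. (2024) is asymptotic to $\frac{M-1}2\log n$ for fixed $M$. Their bound also covers non-monotone weightings of the $M$ values. For monotone ones, Corollary 8 removes both the dependence on $M$ and the need to discretize.

For unbounded transformations, any bound on the CGF can be inserted in (4). One such bound requires only a second moment.

**Corollary 9.** *For every family $(\varphi_\theta)$ as in Theorem 5,*

$$
\mathbb E_\rho[L_{\varphi_\theta}(\theta)]\le\mathbb E_\rho[\hat L_{\varphi_\theta}(\theta)]+\sqrt{2\,\mathbb E_\rho[P_\theta\varphi_\theta^2]\,\frac Bn}.
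$$

*Proof.* Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\Lambda_{\theta,\varphi}(\lambda)\le\lambda^2P_\theta\varphi^2/2$. Now optimize $\lambda$ in (4). ∎

For a single model, the level sets of the functions $\varphi\circ\ell$ are nested, so the relative deviation bounds of Cortes et al. (2019) also apply. Under a second moment those bounds carry an additional logarithmic factor, which Corollary 9 removes for this class.

A similar factor separates our results from bounds that treat level sets one at a time, such as split-kl (Wu et al., 2024) and confidence bands for the distribution function $F$ (Snell et al., 2023). To first order, their width involves $\int\sqrt{F(1-F)}\,d\varphi$. This is at least the standard deviation of $\varphi\circ\ell$, and the ratio is unbounded. For example, it is of order $\sqrt{\log(1/p)}$ when $\varphi\circ\ell=\ell\in[0,1]$ and $\mathbb P(\ell>v)=\min\{1,p/v^2\}$ for $v<1$. The bounds in the next section involve the standard deviation itself.

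## 5 PAC-Bayes bounds under data-dependent transformations

Inequality (4) is an oracle bound, because it contains the CGF. The freedom to choose $\varphi$ from the sample lets us eliminate that term.

### Empirical Bernstein bounds for all surrogates

Let $\hat V_\varphi(\theta)$ be the variance of $\varphi$ under $\hat P_\theta$.

**Corollary 10.** *For every $c>0$ and every measurable family of nondecreasing functions $\varphi_\theta:\mathbb R\to[0,c]$,*

$$
\mathbb E_\rho[L_{\varphi_\theta}(\theta)]\le\mathbb E_\rho[\hat L_{\varphi_\theta}(\theta)]+\sqrt{2\,\mathbb E_\rho[\hat V_{\varphi_\theta}(\theta)]\,\frac Bn}+\frac{cB}n.
$$

*Proof.* Rescale so that $c=1$. Fix $\theta$ and $\lambda\in(0,1)$, and write $\varphi=\varphi_\theta$. The function $-\log(1+\lambda(\hat L_\varphi(\theta)-\varphi))$ is bounded and nondecreasing. Using it in Definition 2 gives

$$
\begin{aligned}
I(\hat P_\theta|P_\theta)&\ge\hat P_\theta\log\big(1+\lambda(\hat L_\varphi(\theta)-\varphi)\big)-\log\big(1-\lambda\,gen_\varphi(\theta)\big)\\
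&\ge\lambda\,gen_\varphi(\theta)-\frac{\lambda^2\hat V_\varphi(\theta)}{2(1-\lambda)}.
\end{aligned}
$$

The second line uses $-\log(1-x)\ge x$, and $\log(1+x)\ge x-x^2/(2(1-\lambda))$ for $x\ge-\lambda$. Integrate over $\rho$ and apply (3). The result follows from

$$
\inf_{0<\lambda<1}\Big\{\frac\beta\lambda+\frac{\lambda V}{2(1-\lambda)}\Big\}=\beta+\sqrt{2V\beta}.\qquad∎
$$

The logarithmic transformation is the betting device of Jang et al. (2023), centered here at the empirical mean. Their empirical Bernstein bound and that of Tolstikhin and Seldin (2013) concern one fixed loss. Corollary 10 allows the shape of the surrogate, its margin and its clipping level to be fitted on the training sample.

### Spectral risk measures

Suppose $\ell\in[0,1]$. Let $g:[0,1]\to[0,1]$ be concave and nondecreasing, with $g(0)=0$, $g(1)=1$ and $g'(0)<\infty$. Here $g'$ is the right derivative, or the left derivative at $1$. The associated spectral risk is

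$$
T_g(P)=\int_0^1g\big(P((v,\infty))\big)\,dv.
$$

For instance, $g(u)=\min\{u/\alpha,1\}$ gives the conditional value at risk at level $\alpha$. With $\hat S(v)=\hat P_\rho((v,\infty))$, define

$$
\hat\sigma_g^2=\int_0^1\!\!\int_0^1g'(\hat S(v))\,g'(\hat S(w))\Big[\min\{\hat S(v),\hat S(w)\}-\hat S(v)\hat S(w)\Big]dv\,dw.
$$

**Corollary 11.** *For every such $g$ we have $\hat\sigma_g^2\le g'(0)\,T_g(\hat P_\rho)$ and*

$$
T_g(P_\rho)\le T_g(\hat P_\rho)+\sqrt{2\hat\sigma_g^2\,\frac Bn}+\frac{g'(0)B}n.
$$

*Proof.* Let $\hat\varphi(y)=\int_0^1g'(\hat S(v))\mathbf 1\{v<y\}\,dv$. This function is nondecreasing, takes values in $[0,g'(0)]$, and has variance $\hat\sigma_g^2$ under $\hat P_\rho$. By concavity of $g$,

$$
T_g(P_\rho)-T_g(\hat P_\rho)\le P_\rho\hat\varphi-\hat P_\rho\hat\varphi.
$$

Apply Corollary 10, noting that $\mathbb E_\rho[\hat V_{\hat\varphi}(\theta)]\le\hat\sigma_g^2$. Finally, $ug'(u)\le g(u)$ gives $\hat\sigma_g^2\le g'(0)\hat P_\rho\hat\varphi\le g'(0)T_g(\hat P_\rho)$. ∎

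For a point mass $\rho$, the quantity $\hat\sigma_g^2$ is the plug-in version of the asymptotic variance of an L-statistic (Stigler, 1974). Bounds based on the uniform distance between distribution functions (Leqi et al., 2022) have leading coefficient proportional to $g'(0)$, whereas $\hat\sigma_g\le\sqrt{g'(0)}$. Mhammedi et al. (2020) give a related PAC-Bayes bound for the conditional value at risk of the posterior-averaged loss, at a fixed level.

Even for one fixed $g$, the function $\hat\varphi$ generally depends on the whole empirical distribution. This proof therefore uses uniformity over an infinite-dimensional family.

## 6 Conclusion

The optimization of $\lambda$ in the PAC-Bayes-Chernoff bound extends to all order-preserving transformations of the loss. The price is governed by the Grenander likelihood ratio and equals $(1+o(1))\Delta_n(K)$. A single event then controls the loss distribution, its monotone surrogates and its spectral risks.

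### Limitations and future work

For one loss fixed in advance, Theorem 1 and the bound of Jang et al. (2023) have smaller penalties when $K$ is large. Either can be combined with Theorem 5 by splitting $\delta$. Theorem 6 establishes the optimality of (3) and (4), but not of each corollary.

Our bounds are one-sided. Applying them also to $-\ell$ gives the other side for bounded transformations. The proof uses the exchangeability of uniform spacings, and we do not know whether the same penalty suffices for dependent data.

## A Proofs

We begin with some properties of the Stirling ratio $r(x):=\Gamma(x+1)e^xx^{-x}$, defined for $x>0$.

**Lemma 12.**

*(a) The function $r(x)/\sqrt x$ is nonincreasing and at least $\sqrt{2\pi}$.*

*(b) The function $(r(x)-1)/\sqrt x$ is nonnegative and nondecreasing. In particular, $r\ge1$ and $r$ is nondecreasing.*

*(c) $\sum_{k\ge1}1/(k\,r(k))=1$.*

*Proof.* Part (a) follows from Binet's formula, which writes $\log(r(x)/\sqrt{2\pi x})$ as the Laplace transform of a positive function. Part (c) is the classical identity $\sum_{k\ge1}k^{k-1}e^{-k}/k!=1$.

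For (b), a change of variables in Euler's integral gives

$$
r(x)=x\int_{\mathbb R}e^{-x(e^y-1-y)}dy=x^2\int_0^\infty e^{-xv}w(v)\,dv,
$$

where $w(v)=\alpha+\beta$ is the length of the interval $[-\alpha,\beta]=\{y:e^y-1-y\le v\}$. Since $x^2\int_0^\infty e^{-xv}v\,dv=1$,

$$
\frac{r(x)-1}{\sqrt x}=\int_0^\infty e^{-\tau}\sqrt\tau\;h(\tau/x)\,d\tau,\qquad h(v):=\frac{w(v)-v}{\sqrt v}.
$$

We have $v=e^\beta-1-\beta=e^{-\alpha}-1+\alpha$. Thus $\alpha\ge v$ and $h\ge0$.

It remains to show that $h$ is nonincreasing, which is equivalent to $2vw'\le w+v$. Differentiating the two endpoints with respect to $v$ gives

$$
2v\beta'=2-\frac{2\beta}{e^\beta-1}\le\beta,\qquad
2v\alpha'=2\alpha-2+\frac{2\alpha}{e^\alpha-1}\le2\alpha-1+e^{-\alpha}=\alpha+v.
$$

The first inequality is $\tanh(\beta/2)\le\beta/2$, and the second is $\alpha\le\sinh\alpha$. Adding them completes the proof. ∎

### Proof of Lemma 3

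We omit $\theta$. Let $F$ be the distribution function of $P$, and let $y_1\le\dots\le y_n$ be the ordered losses. Put $u_0=0$ and $u_i=F(y_i)$. If $u_1=0$, large multiples of $\mathbf 1\{y>y_1\}$ show that $I(\hat P|P)=\infty$. So assume $u_1>0$.

Let $C$ be the greatest convex minorant of the points $(i,u_i)$, $0\le i\le n$, and put $c_i=C(i)-C(i-1)$. Then $0<c_1\le\dots\le c_n$ and $C(n)=u_n$. If $y_i=y_{i+1}$, then $C(i)<C(i+1)\le u_i$. In that case $i$ is not a vertex of $C$, so $c_i=c_{i+1}$. Define the probability measure

$$
R=\sum_{i=1}^nc_i\delta_{y_i}+P|_{(y_n,\infty)}.
$$

Its distribution function is zero below $y_1$, equals $C(i)\le u_i$ on $[y_i,y_{i+1})$, and equals $F$ on $[y_n,\infty)$. Hence $R\succeq P$. By the observation on ties, $nKL(\hat P|R)=-\sum_i\log(nc_i)$. To prove (i), it remains to show that

$$
nI(\hat P|P)=-\sum_{i=1}^n\log(nc_i).\tag{6}
$$

For $\varphi\in\Phi$, the stochastic order and the AM–GM inequality give

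$$
Pe^{-\varphi}\ge Re^{-\varphi}\ge\sum_ic_ie^{-\varphi(y_i)}\ge e^{-\hat P\varphi}\prod_i(nc_i)^{1/n}.
$$

This proves "$\le$" in (6).

Conversely, let $f=1/(nc_i)$ on $(y_{i-1},y_i]$, with $y_0=-\infty$, and let $f=0$ above $y_n$. Then $f$ is nonincreasing and $f(y_i)=1/(nc_i)$ for all $i$. A face of $C$ of length $k$ contributes $k/n$ to $Pf$, so $Pf=1$. Taking $\varphi=-\log(f+\zeta)$ and letting $\zeta\downarrow0$ proves "$\ge$".

These formulas also show that $I(\hat P_\theta|P_\theta)$ and $R_\theta$ are jointly measurable in $(\theta,D)$.

For (ii), represent the losses as $F^{-1}(U_i)$ with $U_i$ independent and uniform. If $\varphi$ is bounded and nondecreasing, so is $\varphi\circ F^{-1}$. Hence $nI(\hat P|P)\le W_n$ under this coupling. If $F$ is continuous, then $u_i=U_{(i)}$, and (6) gives equality. ∎

### Proof of Lemma 4

**An exact formula.** We use the following theorem, which goes back to Sparre Andersen (1954); see Abramson et al. (2011, Theorem 1). Groeneboom and Pyke (1983) developed this type of representation for the Grenander estimator.

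> Consider a walk with $n$ exchangeable increments, such that almost surely no two distinct nonempty subsets of increments have the same average. Independently, split $\{1,\dots,n\}$ into consecutive blocks whose sizes are the cycle lengths of a uniform random permutation. Then the unordered collection of (length, increment) pairs of the faces of the convex minorant has the same law as that of the blocks.

Apply it to the walk $U_{(1)},\dots,U_{(n)}$, whose increments are exchangeable and have a joint density. By (6),

$$
W_n\overset{d}{=}\sum_{j=1}^Jk_j\log\frac{k_j}{nd_j}.
$$

Here $k_1,\dots,k_J$ are the cycle lengths. Given these, $(d_1,\dots,d_J,1-\sum_jd_j)$ is Dirichlet with parameters $(k_1,\dots,k_J,1)$.

Put $\varepsilon=1-s=t^{-2}$ and $m_k=r(\varepsilon k)/(\varepsilon r(k))$. The formula for Dirichlet moments gives

$$
\mathbb E\big[e^{sW_n}\mid k_1,\dots,k_J\big]=\frac{n^{-sn}\,\Gamma(n+1)}{\Gamma(\varepsilon n+1)}\prod_j\frac{k_j^{sk_j}\,\Gamma(\varepsilon k_j)}{\Gamma(k_j)}.
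$$

The first factor equals $(\varepsilon^\varepsilon e^s)^{-n}\,r(n)/r(\varepsilon n)$. The $j$th factor of the product equals $(\varepsilon^\varepsilon e^s)^{k_j}m_{k_j}$. The powers cancel because $\sum_jk_j=n$. Averaging over permutations with the cycle index formula, we obtain for every $s<1$

$$
\mathbb Ee^{sW_n}=\frac{r(n)}{r(\varepsilon n)}\,Z_n,\qquad Z_n:=[z^n]\exp\Big(\sum_{k\ge1}\frac{m_kz^k}k\Big),\tag{7}
$$

where $[z^n]$ denotes the coefficient of $z^n$.

**Upper bounds.** Let $s\ge0$, so that $t\ge1$. Parts (a) and (b) of Lemma 12 give

$$
1\le\frac{r(n)}{r(\varepsilon n)}\le t,\qquad
\max\Big\{t,\frac{t^2}{r(k)}\Big\}\le m_k\le t+\frac{t^2-t}{r(k)}\le t^2.\tag{8}
$$

Only the terms $k\le n$ affect $Z_n$, and $m_k\ge1$. Therefore

$$
Z_n=[z^n]\frac1{1-z}\exp\Big(\sum_{k\le n}\frac{(m_k-1)z^k}k\Big)\le\exp\Big(\sum_{k\le n}\frac{m_k-1}k\Big)\le e^{(t-1)H_n+t^2-t}.
$$

The last step uses (8) and Lemma 12(c). Together with (7), this proves (i) for $s\ge0$.

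If $s<0$, then $\varepsilon>1$, and Lemma 12 gives $r(n)\le r(\varepsilon n)$ and $0<m_k\le t$. Hence

$$
\mathbb Ee^{sW_n}\le[z^n](1-z)^{-t}=\prod_{i=1}^n\Big(1+\frac{t-1}i\Big)\le e^{(t-1)H_n}\le e^{\psi_n(s)+1}.
$$

**Lower bound.** Let $t\ge1$ and $8t^3\le n$, and put $k_0=\lceil t\rceil\le2t$. For $k\le k_0$, take independent Poisson variables $N_k$ with means $(m_k-t)/k$. Let $A$ be the sum of these means, and let $T=\sum_{k\le k_0}kN_k$.

Factor $(1-z)^{-t}$ out of the series in (7), and discard the remaining nonnegative terms with $k>k_0$. This gives

$$
Z_n\ge e^A\,[z^n]\big\{(1-z)^{-t}\,\mathbb Ez^T\big\}.
$$

By (8), $\mathbb ET\le k_0t^2\le n/4$, so $\mathbb P(T\le n/2)\ge1/2$. For $j\ge n/2$,

$$
\log\,[z^j](1-z)^{-t}\ge\sum_{i=1}^j\frac{t-1}{i+t-1}\ge(t-1)\log\frac n{2t}\ge(t-1)H_n-t(1+\log2t).
$$

Lemma 12(a) implies $\sum_{k>k_0}1/(kr(k))\le k_0^{-1/2}$. With (8) and Lemma 12(c), this yields

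$$
A\ge t^2(1-k_0^{-1/2})-tH_{k_0}\ge t^2-t^{3/2}-t(1+\log2t).
$$

Since $1+\log2t\le2\sqrt t$, these estimates combine to give

$$
\log Z_n\ge t^2+(t-1)H_n-\log2-5t^{3/2}\ge\psi_n(s)-5t^{3/2}.
$$

The prefactor in (7) is at least one, so (ii) follows. ∎

### Proof of Theorem 5

For $w\ge0$ let $G(w)=\sup_{0\le s<1}\{sw-\psi_n(s)\}$. This function is nonnegative and nondecreasing. We bound it by the method of mixtures (Robbins, 1970).

The function $\psi_n$ increases from $0$ to $\infty$ on $[0,1)$. Hence, for every $s_0\in[0,1)$,

$$
\int_0^1e^{sw-\psi_n(s)}\,d\psi_n(s)\ge e^{s_0w}\int_{s_0}^1e^{-\psi_n(s)}\,d\psi_n(s)=e^{s_0w-\psi_n(s_0)}.
$$

So the integral on the left is at least $e^{G(w)}$. By Tonelli's theorem, Lemma 4(i) and $d\psi_n=(2t+H_n)\,dt$,

$$
\mathbb Ee^{G(W_n)}\le\int_1^\infty te^{1-t}(2t+H_n)\,dt=10+2H_n.
$$

Write $I_\theta=I(\hat P_\theta|P_\theta)$. By Lemma 3(ii), the same bound holds for $\mathbb Ee^{G(nI_\theta)}$, for every $\theta$. Tonelli's theorem and Markov's inequality then give

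$$
\mathbb E_\pi e^{G(nI_\theta)}\le\frac{2H_n+10}{\delta}
$$

with probability at least $1-\delta$.

On this event, the Donsker–Varadhan inequality gives, for all $\rho$ and all $s\in(0,1)$,

$$
sn\,\mathbb E_\rho[I_\theta]-\psi_n(s)\le\mathbb E_\rho[G(nI_\theta)]\le KL(\rho|\pi)+\log\mathbb E_\pi e^{G(nI_\theta)}\le K_\rho.
$$

Optimizing $s$ proves (3). To obtain (4), integrate (2) with $\varphi=\varphi_\theta$ and divide by $\lambda$. ∎

### Proof of Theorem 6

Fix $\gamma=\eta^3/360$. Write $W$, $H$, $\psi$, $B$, $\Delta$ for $W_n$, $H_n$, $\psi_n$, $B_n(K)$, $\Delta_n(K)$. Below, "large $n$" means larger than a threshold depending only on $\eta$.

**Step 1: regularity of the tail.** In (6), multiplying all the $u_i$ by a constant multiplies all the $c_i$ by the same constant. Thus $W=-n\log U_{(n)}+V$, where $V$ depends only on the ratios $U_{(i)}/U_{(n)}$. The AM–GM inequality gives $V\ge0$. The first summand is standard exponential and independent of these ratios. Consequently,

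$$
S(x):=e^x\,\mathbb P(W>x)=\mathbb E\min\{e^x,e^V\}
$$

is nondecreasing, with $S(0)=1$. For $y\ge0$ it follows that

$$
\mathbb E\big[e^W\mathbf 1\{W\le y\}\big]\le\mathbb Ee^{\min\{W,y\}}=1+\int_0^yS(x)\,dx\le(1+y)S(y).\tag{9}
$$

**Step 2: concentration under a tilted law.** Let $t\ge1$ with $8t^3\le n$, and put

$$
\varepsilon=t^{-2},\qquad s=1-\varepsilon,\qquad\mu(t)=t^4+Ht^3/2,\qquad a=\varepsilon\mu(t)=t^2+Ht/2.
$$

Note that $a\ge\sqrt{2H}\,t^{3/2}$ and $\mu(t)\le a^2$. For $|u|\le1/2$,

$$
\psi(s+u\varepsilon)-\psi(s)=\frac{t^2u}{1-u}+Ht\Big(\frac1{\sqrt{1-u}}-1\Big)\le\frac{au}{1-u}\le a(u+2u^2).
$$

Let $\tilde{\mathbb P}$ have density $e^{sW}/\mathbb Ee^{sW}$ with respect to $\mathbb P$. The two parts of Lemma 4 give

$$
\tilde{\mathbb E}\,e^{u(\varepsilon W-a)}\le\exp\big(2au^2+1+5t^{3/2}\big).
$$

Taking $u=\pm\gamma/4$, we get

$$
\tilde{\mathbb P}\big(|W-\mu(t)|>\gamma\mu(t)\big)\le2\exp\big(-\gamma^2a/8+1+5t^{3/2}\big)\le\tfrac12\tag{10}
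$$

for large $n$, uniformly in $t$.

**Step 3: proof of (i).** Let $x=K+(1-\eta)\Delta=(1-\eta)B+\eta K$. If $x<(1-\gamma)\mu(1)$, then (10) with $t=1$ gives $\mathbb P(W>x)\ge1/2$, and we are done. Assume from now on that $x\ge(1-\gamma)\mu(1)$.

Put $q=K/B$. By (5), $\mu(1)=1+H/2\ge(\sqrt B-\sqrt K)^2$. Dividing our assumption by $B$ gives

$$
1-\eta+\eta q\ge(1-\gamma)(1-\sqrt q)^2\ge1-\eta/2-2\sqrt q.
$$

Thus $3\sqrt q\ge\eta/2$, and so

$$
1\ge x/B=1-\eta+\eta q\ge1-\eta+\eta^3/36.\tag{11}
$$

Choose $t\ge1$ with $\mu(t)=\max\{\mu(1),x/(1+\gamma)\}$, and set $y=(1+\gamma)\mu(t)$. For large $n$ we have $t^4\le\mu(t)\le4n$, by (5) and $K\le n$. Hence $8t^3\le n$ and Step 2 applies.

Either $y=x$, or $t=1$ and $x\le y\le x+2\gamma a$. In both cases $S(y)\le e^{2\gamma a}S(x)$. On the event $|W-\mu(t)|\le\gamma\mu(t)$ we have $W\le y$ and $e^{sW}\le e^{W-(1-\gamma)a}$. So (10) and (9) give

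$$
\tfrac12\mathbb Ee^{sW}\le e^{-(1-\gamma)a}\,\mathbb E\big[e^W\mathbf 1\{W\le y\}\big]\le e^{-(1-3\gamma)a}(1+y)S(x).
$$

For large $n$ we have $5t^{3/2}+\log(2+2y)\le\gamma a$, because $y\le2a^2$ and $a\ge\sqrt{2H}\,t^{3/2}$. Using Lemma 4(ii) and $\varepsilon x\le(1+\gamma)a$, we obtain

$$
\log S(x)\ge\psi(s)+(1-4\gamma)a\ge(1-5\gamma)\big(\psi(s)+\varepsilon x\big).
$$

By the definition of $B$, we have $sB\le K+\psi(s)$, that is, $\psi(s)+\varepsilon B\ge\Delta$. Since $x\le B$ and $\psi(s)\ge0$, it follows that $\psi(s)+\varepsilon x\ge(x/B)\Delta$. Combining this with (11),

$$
\log\mathbb P(W>x)=\log S(x)-K-(1-\eta)\Delta\ge-K+\Big(\frac{\eta^3}{36}-5\gamma\Big)\Delta=-K+\frac{\eta^3}{72}\Delta.
$$

**Step 4: proof of (ii).** Every point mass has $K_\rho=K:=\log\frac{N(2H+10)}{\delta}$. By Lemma 3(ii), the $N$ variables $nI(\hat P_\theta|P_\theta)$ are independent copies of $W$. Let $p=\mathbb P(W>x)$, with $x$ as in Step 3.

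Since $\Delta\ge H/2$, we have $e^{\eta^3\Delta/72}\ge4(2H+10)$ for large $n$. Part (i) then gives $p\ge\min\{1/2,4\delta/N\}$. Therefore some model satisfies $nI(\hat P_\theta|P_\theta)>x$ with probability

$$
1-(1-p)^N\ge\min\{1/2,\,1-e^{-4\delta}\}\ge2\delta.
$$

The point mass at that model violates the modified (3). By Definition 2 and the identity in (2), it also violates the modified (4), with $\lambda=1$ and some bounded $\varphi\in\Phi$. ∎
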